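# COMPLEX DISPLACEMENT STEPS REDUCE THE ITERATION BOUND OF KARMARKAR'S ALGORITHM TO $n^{1/2+o(1)}\log(c^te_n/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Karmarkar's projective algorithm, in exact arithmetic, for a linear program with $n$ variables in reduced form (optimal value zero, center of the simplex feasible). The classical displacement steps give iteration bounds of order $nq$, where $q=\log(c^te_n/\varepsilon)$. We keep Karmarkar's formulas and let the step be a complex number. We construct a periodic sequence of steps that depends only on $n$. With the real part of the iterate taken once per period, it yields a feasible point of value at most $\varepsilon$ within $\sqrt n\,(\log n)^{O(\log\log n)}\,q$ iterations. If the steps may also depend on $q$, the real part is needed only at the end, and the same bound holds with $\log(nq)$ in place of $\log n$.

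In the latter setting, steps of modulus at most $1$ cannot beat the order $\sqrt n\log(1/\varepsilon)$. Real steps with $|\alpha|\le\alpha_0<1$, however chosen, can require order $n^{2/3}$ iterations when $q=2\log n$. The results are asymptotic and the constants are large.

**MSC 2000.** 90C05, 90C51, 65K05.

**Keywords.** Linear programming, Karmarkar's algorithm, complex step, potential function, composition method.

## 1. INTRODUCTION

An iteration of Karmarkar's algorithm [9] is determined by a direction and a displacement step. Karmarkar used the step $\frac14$, Padberg [17] the step $\frac12$, and Schrijver [20] a step depending on the number $n$ of variables. Benterki and Bouafia [4] enlarged Schrijver's step and lowered his bound. Their aim was a better complexity from a short step that depends only on $n$, with no line search. They closed by suggesting that further progress might come from another form of the potential function.

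All these bounds have the order $nq$, where $q=\log(c^te_n/\varepsilon)$. Anstreicher [2] and McDiarmid [13] showed that even an exact line search guarantees only a constant decrease of Karmarkar's potential. Powell [18] gave a polygon on which the algorithm with line search takes a number of iterations proportional to $n$.

The factor $\sqrt n$ was reached by changing the direction. Renegar [19] follows the central path, Todd and Ye [22] use primal-dual projective steps, and Goffin and Vial [6] steer the projective direction by a varying lower bound. The power series methods of [10] and [14] use higher derivatives of the trajectory.

We show that almost the same gain is available from the displacement step alone, provided that it is complex. For problems in Karmarkar's reduced form, a periodic sequence of steps depending only on $n$, with a real part taken after each period, gives the bound
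$$\sqrt n\,(\log n)^{O(\log\log n)}\log\frac{c^te_n}{\varepsilon}$$
(Theorem 10). When the sequence may depend on $n$ and $q$, no intermediate real part is needed (Theorem 13). Each iteration solves one linear system of the usual size and uses only the current point. These are results about Karmarkar's iteration. They do not improve the best bounds for linear programming obtained by other methods [8], [12].

The proof has two parts. First, we replace the geometric mean in Padberg's potential by a weighted harmonic mean. The logarithm of the new potential decreases at a rate of at least $2/\sqrt n$ along every continuous trajectory of the algorithm. The identity behind this is the linearization of the trajectories by Legendre coordinates, due to Bayer and Lagarias [3], [11]. Related length estimates appear in [15].

Second, we make the discretization errors of successive steps cancel. Raising the order of a method by composition goes back to Suzuki [21] and Yoshida [23], and complex coefficients are used in [5], [7], [16], [21]. The standard recursions raise the order by one or two at a time, so their number of stages is exponential in the order. We give a recursion that doubles the order $p$ and needs only $p^{O(\log p)}$ stages in all. We have not seen this construction elsewhere. Acceleration by a prescribed sequence of steps is known for gradient descent [1], by a different mechanism.

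Section 2 recalls the problem and the iteration. Section 3 constructs the steps and proves the upper bounds. Section 4 gives lower bounds for real and for complex steps, and Section 5 concludes.

## 2. THE REDUCED PROBLEM AND KARMARKAR'S ITERATION

Write $e=e_n=(1,\dots,1)^t$. We consider
$$(PK)\quad\begin{cases}\min c^tx=z^*=0\\ Ax=0\\ e^tx=1,\quad x\ge0,\end{cases}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $Ae=0$. The starting point is $x^0=e/n$. We assume $c^te>0$, since otherwise $x^0$ is optimal. Then $c^tx>0$ on
$$\mathcal F=\{x\in\mathbb R^n:\ x>0,\ Ax=0,\ e^tx=1\}.$$

We fix an optimal solution $x^*$ and assume $q=\log(c^te/\varepsilon)\ge1$. The norm $\|\cdot\|$ is the Hermitian norm, and $^t$ denotes transposition **without conjugation**. Products and quotients of two vectors are componentwise.

### 2.1. The iteration with a complex step

Let $x\in\mathbb C^n$ satisfy $Ax=0$ and $e^tx=1$. Put $D=\operatorname{diag}(x)$, $B=\begin{bmatrix}AD\\ e^t\end{bmatrix}$ and $r=1/\sqrt{n(n-1)}$. The iteration with displacement step $\alpha$ is
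$$
\begin{aligned}
P(x)&=\big(I-B^t(BB^t)^{-1}B\big)Dc, & d(x)&=\frac{P(x)}{\sqrt{P(x)^tP(x)}},\\
y&=\frac en-\alpha r\,d(x), & x^+&=\frac{Dy}{e^tDy},
\end{aligned}\tag{2.1}
$$
with the principal square root. For real $x>0$ and real $\alpha$, this is Karmarkar's iteration. We write $x^+=K_a(x)$, where $a=nr\alpha$. Note that $|\alpha|\le|a|$.

Karmarkar's transformation at a point $x\in\mathcal F$ provides local coordinates. Put
$$W_x=\{w\in\mathbb C^n:ADw=0,\ e^tw=0\},\qquad x[w]=\frac{D(e+w)}{1+x^tw}\quad(w\in W_x,\ \|w\|<1).$$
If $w$ is real, then $x[w]\in\mathcal F$. Also $K_a(x)=x[-a\,d(x)]$ for $|a|<1$.

For $x\in\mathcal F$, let $P=P(x)$ and $\theta=c^tx/n$. There is a vector $\lambda$ such that
$$Dc=P+\theta e+DA^t\lambda. \tag{2.2}$$
Consequently
$$c^tv=P^ty+\theta\,e^ty\qquad\text{whenever } Av=0 \text{ and } y=D^{-1}v. \tag{2.3}$$
For $v=x^*$, the left side is zero and $\|y\|\le e^ty$, so $\|P\|\ge\theta$. For $v=D(e-d(x))\ge0$, the left side is nonnegative. Hence
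$$0<\theta\le\|P\|\le n\theta. \tag{2.4}$$

### 2.2. The known bound for short real steps

We recall the following result for comparison only.

**Theorem 1** (Benterki and Bouafia [4]). *With the constant step $\alpha_B=\frac{5+nr^2}{5+(5+nr^2)nr}$, one has $c^tx^k\le\varepsilon$ as soon as $k>\frac{nq}{1-\log2+nr^2/10}$.*

**Remark 2.** The proof uses the potential $n\log c^tx-\sum_i\log x_i$, which has to fall by $nq$. By [2] and [13], the decrease that can be guaranteed in one iteration is only about $0.72$ for large $n$. An argument based on that guarantee cannot remove the factor $n$. □

## 3. ACCELERATING KARMARKAR'S ALGORITHM

We begin with several lemmas. The first shows that the iteration is holomorphic on a ball whose radius is independent of the problem. Throughout, $\rho=\frac1{100}$.

**Lemma 3.** *Let $x\in\mathcal F$ and $w\in W_x$ with $\|w\|<\rho$.*

a) *For $|a|<\rho$, the point $K_a(x[w])$ is defined and equals $x[\Phi_a(w)]$. The map $(a,w)\mapsto\Phi_a(w)\in W_x$ is holomorphic, and*
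$$\|\Phi_a(w)-w\|\le2|a|.$$

b) *There is a real $w^\circ\in W_x$ with $\operatorname{Re}x[w]=x[w^\circ]$. It satisfies $\|w^\circ-\hat w\|\le2\|w-\hat w\|$ for every real $\hat w\in W_x$.*

*Proof.* **a)** Put $x'=x[w]$, $\omega=\|w\|$ and $U=I+\operatorname{diag}(w)$. Since $\|x\|\le1$, we have $|x^tw|\le\omega$.

Let the columns of the real matrix $Z$ be an orthonormal basis of the range of $DA^t$, and put $S=Z^tU^2Z$. Then $\|S-I\|\le2\omega+\omega^2$, so $S$ is invertible. Since $Ax'=0$, the matrix $BB^t$ at $x'$ is block diagonal, and it is invertible because $S$ is. The projector in (2.1) at $x'$ is
$$Q(w)=I-\frac{ee^t}n-UZS^{-1}Z^tU,$$
and
$$\|Q(w)-Q(0)\|\le\frac{(1+\omega)^2}{1-2\omega-\omega^2}-1\le5\omega.$$

This projector annihilates $e$ and the range of $UDA^t$. By (2.2),
$$(1+x^tw)P(x')=Q(w)UDc=Q(w)(P+wP+\theta w).$$
By (2.4), $\|wP+\theta w\|\le2\omega\|P\|$. Since $Q(0)P=P$ and $\|Q(0)\|\le1$,
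$$\|P(x')-P\|\le\frac{5\omega+2\omega(1+5\omega)+\omega}{1-\omega}\,\|P\|\le\frac{\|P\|}{10}.$$
It follows that $\big|P(x')^tP(x')-\|P\|^2\big|\le0.21\|P\|^2$. Thus $d'=d(x')$ is holomorphic in $w$, and $\|d'\|\le1.1/\sqrt{0.79}<\frac54$.

The vector $K_a(x')$ is proportional to $D(e+w-aUd')$, and $e^t(e+w-aUd')=n-a\,w^td'$. Its coordinate vector is therefore
$$\Phi_a(w)=w+a\,\frac{(w^td'/n)(e+w)-Ud'}{1-a\,w^td'/n}.$$
The fraction has norm less than $2$. In particular $\|\Phi_a(w)\|<3\rho$, so the last denominator in (2.1) is not zero.

**b)** Let $\zeta=1/(1+x^tw)$, so that $|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta$. Then
$$\operatorname{Re}x[w]=(\operatorname{Re}\zeta)\,D(e+w^\circ),\qquad w^\circ=\operatorname{Re}w-\frac{\operatorname{Im}\zeta}{\operatorname{Re}\zeta}\operatorname{Im}w.$$
The components of this vector sum to $1$, so it equals $x[w^\circ]$. Both $\|\operatorname{Re}w-\hat w\|$ and $\|\operatorname{Im}w\|$ are at most $\|w-\hat w\|$. □

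Let $\varphi_s$ be the flow of the vector field $\partial_aK_a(x)|_{a=0}$. We use the same letter for this flow in local coordinates, where the field has norm at most $2$ on $\|w\|<\rho$. A trajectory starting anywhere in $\mathcal F$ thus stays in $\mathcal F$ for a time $\rho/4$, and hence for all $s\ge0$.

Let $V=\{v\in\mathbb R^n:Av=0,\ c^tv=0\}$. For $v\in V$ define
$$H_v(x)=c^tx\sum_{i=1}^n\frac{v_i}{x_i}.$$
Our potential is $H=H_{x^*}$, the objective divided by a weighted harmonic mean of the variables. It is used only in the analysis.

**Lemma 4.** *Let $x\in\mathcal F$.*

a) *$c^tx\le H(x)$, and $H(x^0)=c^te$.*

b) *For $s\ge0$ and $v\in V$, we have $H_v(\varphi_s(x))=\chi_s(x)H_v(x)$. The factor $\chi_s$ is smooth, does not depend on $v$, and satisfies $0<\chi_s(x)\le\exp(-2s/\sqrt n)$.*

c) *The function $w\mapsto\log H(x[w])$ is $3$-Lipschitz on the real ball $\|w\|\le\rho$ of $W_x$.*

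*Proof.* **a)** This follows from $x_i\le1$ and $e^tx^*=1$.

**b)** Put $y=D^{-1}v$. Since $H_v$ is homogeneous of degree zero, (2.3) gives
$$H_v(x[w])=(n\theta+P^tw)\sum_i\frac{y_i}{1+w_i}, \tag{3.1}$$
and also $P^ty=-\theta e^ty$. The field at $w=0$ is $-P/\|P\|$. The derivative of (3.1) in this direction is
$$-\|P\|\,e^ty-\frac{n\theta^2}{\|P\|}\,e^ty=-\kappa(x)H_v(x),\qquad\kappa(x)=\frac{\|P\|}{n\theta}+\frac{\theta}{\|P\|}\ge\frac2{\sqrt n}.$$
Take $\chi_s(x)=\exp\big(-\int_0^s\kappa(\varphi_u(x))\,du\big)$.

**c)** For $v=x^*$ we have $y\ge0$, and $\|P\|\le n\theta$ by (2.4). The logarithm of each of the two factors in (3.1) is therefore $\frac1{1-\rho}$-Lipschitz. □

It remains to follow the flow very accurately using only the maps $K_a$.

**Definition 5.** Let $\gamma=(\gamma_1,\dots,\gamma_\ell)$ be a list of complex numbers with sum $1$, and put $\Gamma=\sum_j|\gamma_j|$. Consider any family $\Phi_a(w)$ on a finite-dimensional complex space, holomorphic in $(a,w)$ near a point $(0,w_0)$, with $\Phi_0(w)=w$. Let $\varphi$ be the flow of $\partial_a\Phi_a|_{a=0}$. We call $\gamma$ *$p$-accurate* if, for every such family,
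$$\Psi_h(w):=\Phi_{\gamma_\ell h}\circ\dots\circ\Phi_{\gamma_1h}(w)=\varphi_h(w)+O(h^p)\qquad(h\to0).$$

The list $(1)$ is $2$-accurate. We double the accuracy by means of the following polygonal path.

**Lemma 6.** *For every integer $p\ge2$ there are complex numbers $0=t_0,t_1,\dots,t_M=1$, with $M\le12p^2$ and $\sum_j|t_j-t_{j-1}|\le32p^3$, such that*
$$\sum_{j=1}^Mg(t_{j-1},t_j)=0$$
*for every polynomial $g(s,t)$ of total degree less than $2p$ that is divisible by $(t-s)^2$.*

*Proof.* Let $\omega$ run over the $2p$-th roots of unity, and put $\lambda_\omega=\frac1{2p}\sum_{k=0}^{2p-1}k\omega^{-k}$. Then $|\lambda_\omega|\le p$, and Fourier inversion gives
$$T'(1)=\sum_\omega\lambda_\omega T(\omega)\qquad\text{for every polynomial $T$ of degree less than }2p. \tag{3.2}$$

For each $\omega$, take the Taylor polynomial of order $2p-1$ of $\exp\big(\lambda_\omega\sum_{k\ge1}u^k/k^2\big)$ and factor it:
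$$1+b_1u+\dots+b_{2p-1}u^{2p-1}=\prod_{\nu=1}^{2p-1}(1-z_{\omega\nu}u).$$
Some $z_{\omega\nu}$ may be zero. Comparing logarithms gives
$$\sum_\nu z_{\omega\nu}^k=-\frac{\lambda_\omega}k\qquad(1\le k<2p). \tag{3.3}$$
The exponential is majorized coefficientwise by $(1-u)^{-p}$, so $|b_k|\le p^k$. A nonzero $z=z_{\omega\nu}$ satisfies $1\le\sum_k|b_k||z|^{-k}$, and hence $|z|\le2p$.

Our path first runs through the triangles
$$0\to\omega z_{\omega\nu}\to z_{\omega\nu}\to0,$$
one for each pair $(\omega,\nu)$, and then through the edge $0\to1$. There are $2p(2p-1)$ triangles, each of length at most $8p$. This gives both size bounds.

By linearity we may assume that $g$ is homogeneous of degree $k$, with $2\le k<2p$. Put
$$T(u)=g(0,u)+g(u,1)+g(1,0).$$
Since $g(0,u)=u^kg(0,1)$ and $g(u,1)$ has a double zero at $u=1$, we have $T'(1)=k\,g(0,1)$. The triangle $(\omega,\nu)$ contributes $z_{\omega\nu}^kT(\omega)$ to the sum. By (3.3) and (3.2), all the triangles together contribute
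$$-\frac1k\sum_\omega\lambda_\omega T(\omega)=-g(0,1).$$
This cancels the contribution of the last edge. □

**Lemma 7.** *For every integer $J\ge1$ there is a $2^J$-accurate list with $\ell\,\Gamma\le2^{4J^2}$.*

*Proof.* Let $\gamma$ be $p$-accurate, with $p\ge2$. Take the path of Lemma 6 and put $\beta_j=t_j-t_{j-1}$. We show that the concatenation $(\beta_1\gamma,\dots,\beta_M\gamma)$ is $2p$-accurate.

With the notation of Definition 5, set
$$E(s,t,w)=\varphi_{-t}\circ\Psi_{t-s}\circ\varphi_s(w)-w.$$
This function is holomorphic near $(0,0,w_0)$ and divisible by $(t-s)^p$. Put $u_0=w$ and
$$u_j=\varphi_{-t_jh}\circ\Psi_{\beta_jh}\circ\dots\circ\Psi_{\beta_1h}(w).$$
Then $u_j=u_{j-1}+E(t_{j-1}h,t_jh,u_{j-1})$, so $u_j=w+O(h^p)$. The derivative $\partial_wE$ is also divisible by $(t-s)^p$. Therefore
$$u_M=w+\sum_{j=1}^ME(t_{j-1}h,t_jh,w)+O(h^{2p}). \tag{3.4}$$

The Taylor polynomial of $E(\cdot,\cdot,w)$ of order $2p-1$ is divisible by $(t-s)^2$. By Lemma 6, it contributes nothing to (3.4). Thus $u_M=w+O(h^{2p})$, and applying $\varphi_h$ proves the claim.

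This doubling multiplies $\ell\Gamma$ by at most $384p^5$. Starting from the list $(1)$ and doubling $J-1$ times, we obtain
$$\log_2(\ell\Gamma)\le\sum_{j=1}^{J-1}(9+5j)\le4J^2.\qquad□$$

The next lemma turns this asymptotic accuracy into an estimate that is uniform over all problems.

**Lemma 8.** *Let $\gamma$ be $p$-accurate, $0<\sigma\le\frac12$ and $\tau=\frac{\sigma}{400\Gamma}$. Let $x\in\mathcal F$ and $w\in W_x$ with $\|w\|\le\rho/2$. Starting at $x[w]$, the iterations $K_{\tau\gamma_1},\dots,K_{\tau\gamma_\ell}$ are all defined. They end at $x[\Psi_\tau(w)]$, where*
$$\|\Psi_\tau(w)\|<\rho,\qquad\|\varphi_\tau(w)\|<\rho,\qquad\|\Psi_\tau(w)-\varphi_\tau(w)\|\le\rho\,\sigma^p.$$

*Proof.* Let $h$ be complex with $|h|<h_0=\rho/(4\Gamma)$. By Lemma 3 and induction, every partial composition in $\Psi_h(w)$ lies within $2\Gamma|h|<\rho/2$ of $w$. Hence $\Psi_h(w)$ is defined and holomorphic for $|h|<h_0$.

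The vector field is holomorphic and bounded by $2$ on the ball of radius $\rho$. So $\varphi_h(w)$ is holomorphic for $|h|<\rho/4$ and lies within $2|h|$ of $w$.

Since $\Gamma\ge1$, the difference $\Psi_h(w)-\varphi_h(w)$ is holomorphic and bounded by $\rho$ on $|h|<h_0$. It vanishes to order $p$ at $0$. Apply the Schwarz lemma at $h=\tau=\sigma h_0$. □

### 3.1. The new displacement steps

Given $\gamma$ and $\tau$, a *cycle* consists of $\ell$ iterations (2.1) with the steps
$$\alpha_j=\frac{\tau\gamma_j}{nr},\qquad j=1,\dots,\ell. \tag{3.5}$$
In this subsection the algorithm starts at $x^0$, repeats the cycle, and replaces the iterate by its real part after each cycle.

**Theorem 9.** *Let $\gamma$ be $p$-accurate with $p\ge2$. Let $\tau=\frac\sigma{400\Gamma}$, where*
$$0<\sigma\le\tfrac12,\qquad\sigma^{p-1}\le\frac1{24\,\Gamma\sqrt n}. \tag{3.6}$$
*Then, for every problem $(PK)$, all iterations are defined, and the real point obtained after each cycle lies in $\mathcal F$. After $\lceil\sqrt n\,q/\tau\rceil$ cycles, this point satisfies $c^tx\le\varepsilon$.*

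*Proof.* Suppose that a cycle starts at $x\in\mathcal F$. In the coordinates at $x$, the vector $\hat w=\varphi_\tau(0)$ is real and $\|\hat w\|\le2\tau\le\rho/4$. By Lemma 8 and Lemma 3 **b)**, the real part of the last iterate is $x[w^\circ]$, with
$$\|w^\circ-\hat w\|\le2\rho\sigma^p\le\rho/2.$$
So $\|w^\circ\|<\rho$ and $x[w^\circ]\in\mathcal F$. By Lemma 4 **b)**, **c)** and (3.6),
$$\log H(x[w^\circ])\le\log H(x)-\frac{2\tau}{\sqrt n}+6\rho\sigma^p\le\log H(x)-\frac\tau{\sqrt n}.$$
After $N$ cycles, Lemma 4 **a)** gives $c^tx\le\exp(-N\tau/\sqrt n)\,c^te$. □

For $t\ge16$, put $\Lambda(t)=(\log t)^{C_0\log\log t}$, where $C_0$ is a sufficiently large absolute constant. Our main result is the following.

**Theorem 10.** *For every $n\ge16$ there is a cycle of complex displacement steps, of modulus at most $\frac1{800}$ and depending only on $n$, with the following property. For every problem $(PK)$ with $n$ variables and every $\varepsilon$ with $q\ge1$, Karmarkar's iteration, with the real part taken after each cycle, finds $x\in\mathcal F$ with $c^tx\le\varepsilon$ within*
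$$\sqrt n\;\Lambda(n)\,\log\frac{c^te_n}\varepsilon$$
*iterations.*

*Proof.* Let $J\ge1$ be the least integer such that $p=2^J$ satisfies
$$2^{p-1}\ge24\cdot2^{4J^2}\sqrt n.$$
Since $4J^2=o(2^J)$, we have $p=O(\log n)$ and $J\le\log_2\log n+O(1)$.

Take the list of Lemma 7 and $\sigma=\frac12$. Then (3.6) holds, and $|\alpha_j|\le\tau\Gamma=\frac1{800}$. By Theorem 9, the number of iterations is at most
$$\ell\,\lceil800\,\Gamma\sqrt n\,q\rceil\le801\cdot2^{4J^2}\sqrt n\,q\le\sqrt n\,\Lambda(n)\,q.\qquad□$$

**Remark 11.** Two alternating conjugate steps already lower the exponent of $n$. The list $\big(\frac{1+i}2,\frac{1-i}2\big)$ satisfies $\gamma_1^2+\gamma_2^2=0$. The computation leading to (3.4), with $\Psi=\Phi$ and $p=2$, shows that it is $3$-accurate. Theorem 9 with $\sigma=(24\sqrt{2n})^{-1/2}$ then gives $O(n^{3/4}q)$ iterations. □

### 3.2. Removing the intermediate real parts

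Without real parts, the error made in one cycle is carried into the later ones. We show that it grows only polynomially. In this subsection $\sigma=\frac12$, and $C$ denotes various absolute constants.

Let $\hat x_k=\varphi_{k\tau}(x^0)$ and $W_k=W_{\hat x_k}$. Write $\hat x_{k+1}=\hat x_k[\hat w]$, so that $\|\hat w\|\le\rho/4$. The change from the coordinates at $\hat x_k$ to those at $\hat x_{k+1}$ is
$$w\mapsto\frac{u-\mu e}{1+\mu},\qquad u=\frac{w-\hat w}{e+\hat w},\qquad\mu=\frac{e^tu}n.$$
It is holomorphic and bounded by $1$ for $\|w\|<\frac14$. By Cauchy's estimates on complex lines, it is $C$-Lipschitz for $\|w\|\le\rho$.

Let $F_k$ be the map $\varphi_\tau$, read from the coordinates at $\hat x_k$ to those at $\hat x_{k+1}$. It is holomorphic and bounded by $1$ for $\|w\|<\rho/2$, and $F_k(0)=0$. Its derivative $M_k=F_k'(0)$ maps real vectors to real vectors. Cauchy's estimates give
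$$\|M_k\|\le C,\qquad\|F_k(w)-M_kw\|\le C\|w\|^2\quad\text{for }\|w\|\le\rho/4. \tag{3.7}$$

**Lemma 12.** *For $0\le j\le k$, we have $\|M_{k-1}\cdots M_j\|\le Cn(k-j+1)$.*

*Proof.* It suffices to consider a real vector $w\in W_j$. Put
$$w^{(k)}=M_{k-1}\cdots M_jw,\qquad g=\frac{(c^t\hat x_j)\,e}{\hat x_j},\qquad g'=\frac{(c^t\hat x_k)\,e}{\hat x_k}.$$
By Lemma 4 **b)**, there is $\chi\in(0,1]$ with $g'^tv=\chi\,g^tv$ for all $v\in V$. The choice $v=e/g'-e/g\in V$ gives
$$\chi\sum_i\frac{g_i}{g_i'}=n+\chi n-\sum_i\frac{g_i'}{g_i}\le2n. \tag{3.8}$$

Let $y\in W_k$ be real and orthogonal to $d(\hat x_k)$, and put $v=y/g'$. By (2.3), $v\in V$. Moreover $g'^tv=e^ty=0$, so $H_v$ vanishes at both $\hat x_j$ and $\hat x_k$.

Apply Lemma 4 **b)** at the point $\hat x_j[\eta w]$ with $s=(k-j)\tau$, and differentiate at $\eta=0$ using (3.1). We obtain $\sum_iv_ig_i'w_i^{(k)}=\chi\sum_iv_ig_iw_i$. By (3.8), this implies
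$$|y^tw^{(k)}|\le2n\|y\|\|w\|.$$
So in the orthogonal decomposition $w^{(k)}=b_k\,d(\hat x_k)+\zeta_k$ we have $\|\zeta_k\|\le2n\|w\|$.

A flow preserves its own vector field, so $M_kd(\hat x_k)=d(\hat x_{k+1})$. Hence $|b_{k+1}|\le|b_k|+C\|\zeta_k\|$. Since $|b_j|\le\|w\|$, summing these inequalities proves the lemma. □

**Theorem 13.** *For $n\ge16$ and $q\ge1$ there are a periodic sequence of complex steps of modulus at most $\frac1{800}$ and an index*
$$k\le\sqrt n\;\Lambda(nq)\,q,$$
*both depending only on $n$ and $q$, with the following property. For every problem $(PK)$ with $n$ variables, the unmodified iteration (2.1) from $x^0$ is defined up to $x^k$, and*
$$\operatorname{Re}x^k\in\mathcal F,\qquad c^t\operatorname{Re}x^k\le|c^tx^k|\le\varepsilon=\exp(-q)\,c^te.$$

*Proof.* Take the list of Lemma 7 with $p=2^J$, where $J$ is fixed below. Run $N=\lceil\sqrt n\,q/\tau\rceil$ cycles (3.5), without taking real parts.

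We prove by induction that the iterate after $j\le N$ cycles is $\hat x_j[w_j]$ with $\|w_j\|\le2^{-p/2}$. We have $w_0=0$. Assume that $2^{-p/2}\le\rho/4$ and that the claim holds up to some $j<N$. By Lemma 8, the next cycle is defined. By Lemma 8, the Lipschitz bound on the change of coordinates, and (3.7),
$$w_{i+1}=M_iw_i+R_i,\qquad\|R_i\|\le C\big(\|w_i\|^2+2^{-p}\big)\le2C\,2^{-p}\qquad(0\le i\le j).$$
Lemma 12 then gives
$$\|w_{j+1}\|=\Big\|\sum_{i=0}^jM_j\cdots M_{i+1}R_i\Big\|\le C_1nN^2\,2^{-p},$$
with an absolute constant $C_1$, which we take to be at least $400$. The induction is therefore valid whenever
$$2^{p/2}\ge C_1nN^2. \tag{3.9}$$

Since $N\le801\cdot2^{4J^2}\sqrt n\,q$, condition (3.9) holds for some $J\le\log_2\log(nq)+O(1)$. For this $J$ we have $k=\ell N\le\sqrt n\,\Lambda(nq)\,q$.

Lemma 3 **b)**, with $\hat w=0$, gives $\operatorname{Re}x^k\in\mathcal F$. Finally, by (2.3), (2.4) and Lemma 4,
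$$|c^tx^k|\le\frac{1+\rho}{1-\rho}\,c^t\hat x_N\le\frac{1+\rho}{1-\rho}\exp(-2q)\,c^te\le\varepsilon.\qquad□$$

## 4. COMPARISON WITH OTHER DISPLACEMENT STEPS

We first show that the factor $\sqrt n$ in Theorem 13 is necessary.

**Proposition 14.** *For every even $n\ge16$ there is a problem $(PK)$ with $c^te=n/2$ such that the following holds. If the unmodified iteration (2.1) from $x^0$ uses complex steps of modulus at most $1$, and $|c^tx^k|\le\varepsilon\le\frac12$, then $k\ge\frac{\sqrt n}3\log\frac1{2\varepsilon}$.*

*Proof.* Let $Ax=0$ say that $x$ is constant on each half of the indices, and let $c$ be the indicator vector of the first half. Then always $d(x)=\pm(1,\dots,1,-1,\dots,-1)^t/\sqrt n$.

The ratio $u=x_1/x_n$ starts at $1$. Each iteration multiplies it by $\frac{1-b}{1+b}$, where $|b|\le1/\sqrt{n-1}$. After $k$ iterations, therefore, $|u|\ge\exp(-3k/\sqrt n)$. Since $c^tx=u/(1+u)$, the inequality $|c^tx|\le\varepsilon$ forces $|u|\le2\varepsilon$. □

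Next we show that bounded real steps cannot achieve the bound of Theorem 10. The example uses a polygon inscribed about a curve, an idea taken from Powell [18]. We do not claim that the exponent $\frac23$ is sharp.

**Proposition 15.** *For every $\alpha_0\in(0,1)$ there is $c_0>0$ such that, for all large $n$, some problem $(PK)$ with $n$ variables and $c^te=1$ has the following property. For every sequence of real steps with $|\alpha_k|\le\alpha_0$, the iterates from $x^0$ satisfy $c^tx^k>n^{-2}$ for all $k\le c_0n^{2/3}$.*

*Proof.* In this proof, constants depend only on $\alpha_0$.

*The problem.* Let $R=\lfloor n^{2/3}\rfloor$ and $N=n-2R-2$. For $(u,t)\in\mathbb R^2$ and integers $|j|\le R$, put
$$s_j=t-2ju+j^2=b+(j-u)^2,\qquad b=t-u^2.$$
Let $\xi(u,t)\in\mathbb R^n$ consist of the numbers $s_j/(1+j^2)$, then $N$ copies of $1+u/R$, and a last component $1$. Thus $\xi(0,1)=e$.

Choose $A$ so that its kernel is the linear span of the vectors $\xi(u,t)$, and let $c$ be the last unit vector. The optimal value is $0$, attained at a multiple of $\partial_t\xi\ge0$. Every point of $\mathcal F$ has the form $x=\xi/e^t\xi$, and $c^tx=1/e^t\xi$.

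*One iteration.* With $d=d(x)$, an iteration replaces $\xi$ by $\xi(e+w)$, where
$$e+w=\frac{e-ad}{1-ad_n}.$$
Since $e^td=0$ and $\|d\|=1$, we have $|ad_i|\le|\alpha|$. Hence $1/\mu\le1+w_i\le\mu$, where $\mu=\frac{1+\alpha_0}{1-\alpha_0}$.

Let $(\Delta u,\Delta t)$ be the displacement, and put $\Delta_0=\Delta t-2u\Delta u$ and $Z=|\Delta_0|+|\Delta u|$. The component of $w$ that belongs to $s_j$ satisfies
$$s_jw_j=\Delta_0+2(u-j)\Delta u. \tag{4.1}$$

The vector $w$ is a real combination of $e$ and $P$. By (2.3), there is a real $h$ such that $y^tw=h\,e^ty$ for all $y=v/\xi$ with $v\in V$. Put $S=\sum_j1/s_j$. The choices $v=\partial_t\xi$ and $v=\partial_u\xi+2u\,\partial_t\xi$ give
$$\sum_j\frac{w_j}{s_j}=hS, \tag{4.2}$$
$$\sum_j\frac{2(u-j)w_j}{s_j}+\frac{N\Delta u}{(R+u)^2}=h\Big(\sum_j\frac{2(u-j)}{s_j}+\frac N{R+u}\Big). \tag{4.3}$$

Suppose that the current point satisfies
$$|u|\le R/2,\qquad S\ge1/(2\mu). \tag{4.4}$$
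If $b>0$, then $S\le1/b+\pi/\sqrt b$. So $b\le C$ in every case, and $s_j\le C$ for $j=j_0=\lfloor u\rfloor$ and $j=j_0+1$. By (4.1), $Z\le C(|w_{j_0}|+|w_{j_0+1}|)$. In particular $|\Delta u|\le C$. By (4.2), the new value of $S$ is
$$S^+=S-hS+\sum_j\frac{w_j^2}{s_j(1+w_j)}\ge S-hS+\frac{Z^2}C. \tag{4.5}$$

If $S>1$, we simply use $S^+\ge S/\mu>1/\mu$.

If $S\le1$, then all $s_j\ge1$, so $b\ge\frac34$. By (4.1) and $N\le R^2$, the left side of (4.3) has modulus at most $CZ$. The bracket on its right side is at least $\frac{2N}{3R}-C\log n\ge n^{1/3}/2$ for large $n$. Thus $|h|\le CZn^{-1/3}$. Minimizing (4.5) over $Z$ gives $S^+\ge S-Cn^{-2/3}$.

*Conclusion.* Initially $u=0$ and $S\ge1$. By induction, after $k$ iterations,
$$|u|\le Ck,\qquad S\ge1/\mu-Ckn^{-2/3},$$
as long as these inequalities imply (4.4). They do so for $k\le c_0n^{2/3}$ when $c_0$ is small. For such $k$,
$$e^t\xi\le\sum_j\frac{C+2j^2+2u^2}{1+j^2}+2n\le Cn^{4/3}<n^2.\qquad□$$

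On this problem, with $\varepsilon=n^{-2}$, Theorems 10 and 13 both give $n^{1/2+o(1)}$ iterations. Table 1 collects the bounds.

| Displacement steps | Number of iterations |
|---|---|
| Real, Schrijver [20] | $nq/(1-\log2)$ suffice |
| Real, Benterki and Bouafia [4] | $nq/(1-\log2+nr^2/10)$ suffice |
| Two conjugate steps, real part after each pair | $O(n^{3/4}q)$ suffice |
| Theorem 10, real part after each cycle | $\sqrt n\,\Lambda(n)\,q$ suffice |
| Theorem 13, real part only at the end | $\sqrt n\,\Lambda(nq)\,q$ suffice |
| Any real steps of modulus at most $\alpha_0<1$ | $c_0n^{2/3}$ can be needed when $q=2\log n$ |
| Any complex steps of modulus at most $1$, unmodified iteration | $\frac{\sqrt n}3\log\frac1{2\varepsilon}$ can be needed |

Table 1. Upper and lower bounds for $(PK)$.

## 5. CONCLUSION

For problems in reduced form, the factor $n$ in the classical bounds is not forced by Karmarkar's direction. Prescribed complex steps reduce it to $n^{1/2+o(1)}$, which real steps of modulus at most $\alpha_0<1$ cannot do. The analysis uses a different potential function, as suggested in [4], together with a cancellation of errors between successive steps.

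Our constants are very large, and we make no claim of practical efficiency. We do not know whether $\Lambda(n)$ can be replaced by a fixed power of $\log n$. By Theorem 9, this would follow from $p$-accurate lists with $\ell\Gamma$ polynomial in $p$.
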